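# Universality of Bottleneck Hierarchies in Box-Integer Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Ameur and Maddaloni attach a hierarchy $\mathcal B_1\supseteq\mathcal B_2\supseteq\cdots$ of bottleneck families to a linear objective over a truncated cone $K\cap[0,1]^E$. They show that it collapses at level two when $K$ is upper-box-integer and its truncation has the integer decomposition property. We ask which hierarchies remain possible under the first hypothesis alone, and prove that all do. From level two on, every decreasing sequence of upward-closed families is the restriction, to an interval of the subset lattice, of the hierarchy of a box-integer cone with a binary objective. The stabilization depth of such cones can be linear in $|E|$, and membership is co-NP-complete at every level $2,3,\ldots,\infty$. Box-integrality does, however, control the depth through the optimal value. For an integral objective with optimum $\alpha$, the depth is $O(\alpha\log|E|)$, which is tight up to the logarithmic factor, and it is at most two when $\alpha=1$. Chromatic numbers and oriented cycle double covers appear as special cases of the construction.

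## 1. Introduction

We study how much of the structure of a bottleneck hierarchy is dictated by the box-integrality of the underlying cone.

Fix a finite set $E$ with $|E|\ge2$, a rational polyhedral cone $K\subseteq\mathbb R_+^E$, and its truncation $P=K\cap[0,1]^E$. Let $c$ be an objective whose maximum $\alpha$ over $P$ is positive. Write $F$ for the optimal face and $I$ for the set of coordinates that are positive throughout $F$. A family $z^1,\ldots,z^\ell\in P$ *violates* a set $J\subseteq E$ if
$$
J\cap\bigcap_{i=1}^\ell\operatorname{supp}(z^i)=\emptyset
\qquad\text{and}\qquad
\sum_{i=1}^\ell c^\top z^i>(\ell-1)\alpha .
$$
Following Ben-Ameur and Maddaloni [3], let $\mathcal B_\ell$ consist of the sets violated by no family of $\ell$ points, and let $\mathcal B_\infty=\bigcap_\ell\mathcal B_\ell$. These families are upward-closed and decrease with $\ell$, and $\mathcal B_{|E|-1}=\mathcal B_\infty$ [3, Proposition 2.6 and Theorem 2.7]. The *stabilization depth* $s(P,c)$ is the least $\ell$ with $\mathcal B_\ell=\mathcal B_\infty$.

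The collapse theorem [3, Theorem 4.2] has two hypotheses. The cone is *upper-box-integer*: $K\cap[0,b]$ is integral for all integral $b\ge0$. The truncation has the *integer decomposition property* (IDP): each integer point of $kP$ is a sum of $k$ integer points of $P$. Under both, $\mathcal B_2=\mathcal B_\infty$, this family consists of the sets carrying an optimal dual solution, and membership reduces to linear programming.

The IDP alone gives no such conclusion. The simplices of [3, Corollary 3.6] have depth $|E|-1$ and $\alpha=1$. They also have the IDP, since the coefficients of a point $x$ on their generators are the differences $x_0-x_j$.

The effect of the first hypothesis alone does not seem to have been examined. It is equivalent to box-integrality (Lemma 2.1), and hence to the existence of a box-TDI description [4]. Chervet, Grappe and Robert [4] observed that integral box-TDI polytopes can fail the IDP, and Lancini and Pisanu [9] studied the IDP of intersections of normal cones with boxes. The known structure suggests that failures are mild. For example, Chervet, Grappe and Vallée [5] determined the Hilbert bases of simplicial box-integer cones and showed that those in the nonnegative orthant have the integer Carathéodory property. In the related setting of ideal clutters, Abdi, Cornuéjols, Huynh and Lee [1] conjecture that an empty common intersection is always witnessed by a bounded number of members. One might therefore expect box-integer cones to stabilize at some absolute level.

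Our main result shows the opposite. From level two on, the hierarchy of a box-integer cone, restricted to an interval of subsets, can be *any* decreasing sequence of upward-closed families. In particular, every bottleneck hierarchy, from its second level on, reappears inside a box-integer one. The same construction gives depth greater than $|E|/14$, so box-integrality improves the general bound by at most a constant factor. It also extends the co-NP-completeness theorem of [3] from level two and arbitrary cones to every level $\ell\ge2$ and box-integer cones.

Our second result identifies what box-integrality does control. If $c$ is integral, then
$$
s(P,c)\le\alpha-1+\lceil(\alpha+1)\ln|E|\rceil,
$$
and $s(P,c)\le2$ when $\alpha=1$. The simplices above show that both statements fail if box-integrality is replaced by the IDP.

Section 2 collects the tools, and Section 3 contains the construction. Section 4 derives universality, linear depth and hardness. The upper bounds are proved in Section 5. Section 6 gives two applications, and Section 7 lists open questions.

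## 2. Box-integer cones

We write $\chi_S$ for the incidence vector of $S$ and $x(S)=\sum_{e\in S}x_e$, omitting braces for singletons. A rational polyhedral cone $K$ is *box-integer* if $K\cap[b,b']$ is integral for all integral $b\le b'$. Equivalently:

> **(R)** Every $x\in K$ is a convex combination of integer points of $K\cap[\lfloor x\rfloor,\lceil x\rceil]$.

By (R), faces and coordinate projections of box-integer cones are box-integer. So is the cone of nonnegative circulations of a digraph, by total unimodularity [7].

The first lemma is the upper-bound version of an observation in [4]. It shows that our results concern exactly the first hypothesis of the collapse theorem.

**Lemma 2.1.** *A rational polyhedral cone $K\subseteq\mathbb R_+^E$ is upper-box-integer if and only if it is box-integer.*

*Proof.* Let $K$ be upper-box-integer, and let $x$ be a vertex of $K\cap[b,b']$ with $b,b'$ integral. Suppose that $x\pm d\in K\cap[0,\lceil x\rceil]$. Then $d_e=0$ whenever $x_e$ is an integer, so $x\pm\varepsilon d\in K\cap[b,b']$ for small $\varepsilon>0$. Hence $d=0$. Thus $x$ is a vertex of $K\cap[0,\lceil x\rceil]$ and is integral. The converse is immediate. ∎

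**Lemma 2.2 (Gluing along one coordinate).** *Let $K_1\subseteq\mathbb R^{E_1}$ and $K_2\subseteq\mathbb R^{E_2}$ be box-integer, where $E_1\cap E_2=\{e\}$. Then $\{x\in\mathbb R^{E_1\cup E_2}:x|_{E_1}\in K_1,\ x|_{E_2}\in K_2\}$ is box-integer.*

*Proof.* Let $x$ be a point of this cone. For $k=1,2$, property (R) gives a random integer point $X^k\in K_k$ with mean $x|_{E_k}$ that lies between the floor and the ceiling of its mean. Both $X^1_e$ and $X^2_e$ take values in $\{\lfloor x_e\rfloor,\lceil x_e\rceil\}$ and have mean $x_e$, so they have the same distribution. We may therefore couple $X^1$ and $X^2$ so that $X^1_e=X^2_e$. The combined vector proves (R). ∎

Our only ingredient that is not totally unimodular is the cone
$$
C=\operatorname{cone}\{(1,1,1,1),\ (1,1,0,0),\ (1,0,1,0),\ (1,0,0,1)\}.
$$
In coordinates $(y,\xi_1,\xi_2,\xi_3)$, it is described by
$$
y\le\xi_1+\xi_2+\xi_3\le y+2\xi_k\qquad(k=1,2,3).
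$$
Its generators form a classical minimally non-totally-unimodular matrix, so the next lemma is a special case of results in [5]. We include a direct proof.

**Lemma 2.3 (The parity cone).** *The cone $C$ is box-integer and contains $(2,1,1,1)$. Every integer point of $C$ with $y=1$ has an even coordinate sum.*

*Proof.* Any three generators form a totally unimodular matrix. Indeed, the last three give an identity matrix with an additional row of ones. Any other triple has the consecutive-ones property when $(1,1,1,1)$ is placed in the middle. Hence each facet of $C$ is box-integer. A vertex of $C\cap[b,b']$ either lies in a facet of $C$ or is a corner of the box, so it is integral.

The point $(2,1,1,1)$ is half the sum of the generators. The section $y=1$ is their convex hull, and its only integer points are the generators themselves. ∎

We also use a step from the proof of [3, Theorem 3.2].

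**Lemma 2.4.** *If $P$ is integral and $J\notin\mathcal B_\ell$, then $J$ is violated by $\ell$ binary points.*

*Proof.* Write each member of a violating family as a convex combination of vertices, and replace it by a best vertex occurring with positive coefficient. Its value does not decrease and its support does not grow. ∎

## 3. Encoding circulations with conflicts

Let $D=(V,A)$ be a digraph, with loops and parallel arcs allowed. A *binary circulation* is a possibly empty arc set with equal indegree and outdegree at every vertex. We call $D$ *Eulerian* if $A$ is a binary circulation. Let $\Gamma=((a_1,b_1),\ldots,(a_m,b_m))$ be a list of pairs of arcs, called *conflicts*. We allow $a_j=b_j$.

**Definition 3.1.** A *$\Gamma$-cover of size $\ell$* of $J\subseteq A$ is a sequence of binary circulations $R_1,\ldots,R_\ell$ whose union contains $J$ and such that, for every $j$:

1. no $R_i$ contains both $a_j$ and $b_j$;
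2. each of $a_j$ and $b_j$ belongs to $R_i$ for at most one index $i$.

Thus a conflict $(a,a)$ forbids the arc $a$, while an arc in no conflict may be used by several circulations.

**Theorem 3.2 (Encoding theorem).** *Let $D$ be Eulerian and $m\ge1$. One can construct in polynomial time a set $E\supseteq A$ with $|E|=|A|+12m$, a linear description of a box-integer cone $K\subseteq\mathbb R_+^E$, an objective $c\in\{0,1\}^E$ with $\alpha=7m+1$, and a set $N\subseteq E\setminus A$ such that, for all $J\subseteq A$ and $\ell\ge2$,*
$$
N\cup J\notin\mathcal B_\ell
\quad\Longleftrightarrow\quad
J\text{ has a }\Gamma\text{-cover of size }\ell .
$$

*Proof.* The circulations $R_i$ will be the zero sets, within $A$, of the members of a violating family. One copy of $C$ will enforce each conflict.

**The cone.** For each $j\in[m]$, create vertices $p_j,q_j$, two parallel arcs $h_j,h'_j$ from $p_j$ to $q_j$, and an arc $r_j$ from $q_{j-1}$ to $p_j$. Indices are taken modulo $m$, so these arcs form a ring.

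Suppose that an arc $a\in A$ occurs $k\ge1$ times in $\Gamma$, counting both positions of each pair. Create vertices $a^0,\ldots,a^{k-1}$, let $a^k$ be the original head of $a$, and redirect $a$ to end at $a^0$. Assign the $k$ *segments* $(a^0,a^1),\ldots,(a^{k-1},a^k)$ to the $k$ occurrences. Each segment $(u,u')$ receives a *bypass arc* from $u$ to $u'$ and two further arcs:

- if it is assigned to the first position of conflict $j$, the arcs $f_j=(u,p_j)$ and $f'_j=(q_j,u')$;
- if it is assigned to the second position, the arcs $g_j=(u,q_j)$ and $g'_j=(p_j,u')$.

Let $E$ consist of all arcs of the resulting digraph and three further elements $e_j^1,e_j^2,e_j^3$ for each $j$. Each conflict contributes twelve elements. Put $y_j(x)=x(h_j)+x(h'_j)$. Define $K$ as the set of $x\in\mathbb R_+^E$ whose restriction to the arcs is a circulation and which satisfy
$$
\bigl(y_j(x),x(e_j^1),x(e_j^2),x(e_j^3)\bigr)\in C\qquad(j\in[m]).\tag{1}
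$$
Flow conservation at $p_j$ and $q_j$ reads
$$
y_j(x)=x(r_j)+x(f_j)-x(g'_j)=x(r_{j+1})+x(f'_j)-x(g_j).\tag{2}
$$

To see that $K$ is box-integer, insert an auxiliary arc in series with each pair $\{h_j,h'_j\}$. Its flow is $y_j$. Starting from the circulation cone, glue a copy of $C$ along each auxiliary coordinate by Lemma 2.2. Projecting out the auxiliary coordinates gives $K$.

**The objective.** Let
$$
N=\{f_j,f'_j,g_j,g'_j,e_j^1,e_j^2,e_j^3:j\in[m]\},
\qquad c=\chi_N+\chi_{r_1}.
$$
Let $v$ equal $0$ on the bypass arcs and on the arcs $h'_j$, and $1$ elsewhere. Since $D$ is Eulerian, $v\in P$. Hence $\alpha=7m+1$.

**From a violating family to a cover.** Suppose that $N\cup J\notin\mathcal B_\ell$. Take a binary violating family $z^1,\ldots,z^\ell$, and put $w=\sum_i z^i$. We have $w_e\le\ell-1$ for $e\in N$ and $w(r_1)\le\ell$. On the other hand,
$$
c^\top w\ge(\ell-1)\alpha+1=(\ell-1)|N|+\ell .
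$$
All these bounds are therefore tight. In particular, each $e\in N$ vanishes in exactly one member of the family, whose index we denote by $\kappa(e)$.

Applying (2) to $w$ gives $w(r_j)=w(r_{j+1})$. Thus $w(r_j)=\ell$ for all $j$, which means that $z^i(r_j)=1$ for all $i,j$. Consequently,
$$
y_j(z^i)=1+z^i(f_j)-z^i(g'_j)=1+z^i(f'_j)-z^i(g_j).\tag{3}
$$

Suppose that $\kappa(f_j)=\kappa(g'_j)$. Then $y_j(z^i)=1$ for every $i$. By Lemma 2.3, the vector in (1) has an even coordinate sum for each $z^i$. But these $\ell$ sums add up to $\ell+3(\ell-1)$, which is odd. Hence $\kappa(f_j)\ne\kappa(g'_j)$.

By the first expression in (3), $y_j(z^i)=0$ exactly for $i=\kappa(f_j)$, and $y_j(z^i)=2$ exactly for $i=\kappa(g'_j)$. Comparison with the second expression gives
$$
\kappa(f_j)=\kappa(f'_j)\ \ne\ \kappa(g_j)=\kappa(g'_j).\tag{4}
$$

It follows that, in each $z^i$, every segment delivers to its last vertex the amount that it takes from its first vertex. So the amount $z^i(a)$ passes through every segment of $a$ and reaches the original head of $a$. Thus $z^i|_A$ is a circulation of $D$, and
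$$
z^i(f_j)\le z^i(a_j),\qquad z^i(g_j)\le z^i(b_j).\tag{5}
$$

Since $D$ is Eulerian, $R_i=\{a\in A:z^i(a)=0\}$ is a binary circulation. These sets cover $J$. By (5), $a_j\in R_i$ implies $i=\kappa(f_j)$, and $b_j\in R_i$ implies $i=\kappa(g_j)$. By (4), the $R_i$ form a $\Gamma$-cover.

**From a cover to a violating family.** Let $R_1,\ldots,R_\ell$ be a $\Gamma$-cover of $J$. Since $\ell\ge2$, we can choose distinct indices $\varphi_j,\psi_j\in[\ell]$ such that $a_j\in R_i$ implies $i=\varphi_j$ and $b_j\in R_i$ implies $i=\psi_j$. Set $z^i|_A=\mathbf1-\chi_{R_i}$ and $z^i(r_j)=1$, and use the following values.

| | $f_j,f'_j$ | $g_j,g'_j$ | $h_j$ | $h'_j$ | $e_j^1,e_j^2,e_j^3$ |
|---|---|---|---|---|---|
| $i=\varphi_j$ | 0 | 1 | 0 | 0 | 0 |
| $i=\psi_j$ | 1 | 0 | 1 | 1 | 1 |
| otherwise | 1 | 1 | 1 | 0 | 1 |

Give the two bypass arcs of conflict $j$ the values $z^i(a_j)-z^i(f_j)$ and $z^i(b_j)-z^i(g_j)$. These are binary by the choice of $\varphi_j$ and $\psi_j$.

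Equation (2) holds in each row, and every segment of an arc $a$ carries $z^i(a)$. Hence flow is conserved everywhere. The vector in (1) is $(0,0,0,0)$, $(2,1,1,1)$ or $(1,1,1,1)$, so $z^i\in P$. Each element of $N$ vanishes exactly once, and each element of $J$ vanishes at least once. The total value is $(\ell-1)|N|+\ell>(\ell-1)\alpha$. Therefore $N\cup J\notin\mathcal B_\ell$. ∎

**Remark 3.3.** The encoding extends to arbitrary digraphs with $A\ne\emptyset$. For each arc $a$, add a reverse arc $\overleftarrow a$ and the conflict $(\overleftarrow a,\overleftarrow a)$. The digraph becomes Eulerian, and the covers of subsets of $A$ are unchanged.

**Remark 3.4.** None of the sets $N\cup J$ carries an optimal solution of the dual problem
$$
\alpha=\min\{\mathbf1^\top u:u\ge0,\ u-c\in K^*\},\tag{6}
$$
where $K^*$ is the dual cone. Indeed, $x=v+\sum_j(\chi_{r_j}+\chi_{h'_j})$ belongs to $K$, equals $1$ on $N\cup A$, and has value $\alpha+1$. An optimal $u$ supported in $N\cup A$ would give $c^\top x\le u^\top x=\alpha$. The dual criterion of the collapse theorem therefore sees no difference between these sets.

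## 4. Universality, depth, and complexity

### 4.1. Every hierarchy occurs

For disjoint sets $J_0,X\subseteq E$, the families $\{J\subseteq X:J_0\cup J\in\mathcal B_\ell\}$ are upward-closed and decrease with $\ell$. From level two on, box-integrality imposes no further condition on them.

**Theorem 4.1 (Universality).** *Let $X$ be a finite set, and let $\mathcal U_2\supseteq\mathcal U_3\supseteq\cdots$ be upward-closed families of subsets of $X$. There exist a finite set $E\supseteq X$, a box-integer cone $K\subseteq\mathbb R_+^E$, an objective $c\in\{0,1\}^E$, and a set $J_0\subseteq E\setminus X$ such that*
$$
J_0\cup J\in\mathcal B_\ell\quad\Longleftrightarrow\quad J\in\mathcal U_\ell
\qquad(J\subseteq X,\ \ell\ge2).
$$

*Proof.* Since $X$ is finite, the sequence is constant from some index $q\ge2$. For $S\subseteq X$ with $S\notin\mathcal U_q$, let
$$
\lambda(S)=\min\{\ell\ge2:S\notin\mathcal U_\ell\}\le q .
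$$

We build a digraph whose vertices are arranged in a circle. The arcs between two consecutive vertices form a *stage*. The stages are:

- one stage consisting of a single forward arc $\rho$;
- for each $e\in X$, a stage with two forward arcs $e,\bar e$;
- one stage with a forward arc $d_S$ for each $S\subseteq X$ outside $\mathcal U_q$;
- for each $i\in[q-1]$, a stage with two forward arcs $u_i,\bar u_i$ and a backward arc $w_i$.

The list $\Gamma$ contains:

- all pairs of distinct arcs among $\rho,w_1,\ldots,w_{q-1}$;
- the pairs $(e,d_S)$ with $e\in X\setminus S$;
- the pairs $(u_i,d_S)$ with $i<\lambda(S)$.

Put $M=\{\rho,u_1,\ldots,u_{q-1}\}$. We claim that $M\cup J$ has a $\Gamma$-cover of size $\ell\ge2$ if and only if $J\notin\mathcal U_\ell$. Theorem 3.2 and Remark 3.3 then give the result with $J_0=N\cup M$.

Suppose that $J\notin\mathcal U_\ell$. Then $\lambda=\lambda(J)$ is defined and is at most $\ell$. Take the forward cycle formed by $\rho$, the arcs $e\in J$, the arcs $\bar e$ with $e\notin J$, the arc $d_J$, the arcs $\bar u_i$ with $i<\lambda$, and the arcs $u_i$ with $i\ge\lambda$. Add the $\lambda-1$ cycles $\{u_i,w_i\}$ with $i<\lambda$, and $\ell-\lambda$ empty sets. These circulations are disjoint, contain no conflict, and cover $M\cup J$.

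Conversely, consider a $\Gamma$-cover of $M\cup J$ of size $\ell$. The arc $\rho$ occurs in a conflict, so exactly one member $R$ contains it. A circulation has the same net forward flow across every stage. This flow is $1$ for $R$ and $0$ for every other member. Hence the other members contain no arc of $X$, and each of them contains $w_i$ whenever it contains $u_i$.

It follows that $J\subseteq R$. Moreover, $R$ contains some $d_S$, and the conflicts force $J\subseteq S$. For $i<\lambda(S)$, the arc $u_i$ is not in $R$, so some other member contains $u_i$ and $w_i$. The arcs $\rho,w_1,\ldots,w_{\lambda(S)-1}$ are thus all used, and they conflict pairwise. Therefore $\ell\ge\lambda(S)$, so $S\notin\mathcal U_\ell$. Since $J\subseteq S$, also $J\notin\mathcal U_\ell$. ∎

### 4.2. Linear stabilization depth

The cone of Theorem 4.1 may be large compared with $X$. A smaller instance of the encoding gives a linear lower bound on the depth.

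**Theorem 4.2 (Linear depth).** *For every $k\ge3$, there are a box-integer cone and a binary objective with $|E|=14k-12$ and $\alpha=7k-6$ such that*
$$
\mathcal B_2\supsetneq\mathcal B_3\supsetneq\cdots\supsetneq\mathcal B_k .
$$
*In particular, $s(P,c)\ge k>\max\{|E|/14,\ \alpha/7\}$.*

*Proof.* Let $D$ have two vertices, a set $X$ of $k$ arcs in one direction, and $k$ arcs in the other. Forbid all but one of the latter, using $m=k-1$ conflicts $(a,a)$. The nonempty binary circulations avoiding the forbidden arcs consist of the remaining return arc and one arc of $X$. That return arc is in no conflict, so it may be reused. Hence $J\subseteq X$ has a $\Gamma$-cover of size $\ell$ exactly when $|J|\le\ell$. By Theorem 3.2, for $\ell\ge2$ we have $N\cup J\in\mathcal B_\ell$ if and only if $|J|>\ell$. ∎

### 4.3. Recognition at every level

**Theorem 4.3 (Co-NP-completeness).** *Fix $\ell\in\{2,3,\ldots\}\cup\{\infty\}$. Deciding whether $J\in\mathcal B_\ell$ is co-NP-complete when $c$ is binary and $K$ is given by linear inequalities and promised to be box-integer.*

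*Proof.* The value $\alpha$ is computable by linear programming. By Lemma 2.4, non-membership is certified by $\ell$ binary points. For $\ell=\infty$, at most $|E|-1$ points are needed.

For hardness, we use the path problem with forbidden pairs, which is NP-complete [6]. Given a digraph, vertices $s,t$, and a list of vertex pairs, it asks for a directed $s$–$t$ path containing at most one vertex of each pair. Split every vertex $u$ into an arc $(u^-,u^+)$, with incoming arcs entering $u^-$ and outgoing arcs leaving $u^+$. Turn the vertex pairs into conflicts between these arcs, and add $\rho=(t^+,s^-)$.

A binary circulation containing $\rho$ contains a directed cycle through $\rho$. Conversely, such a cycle can be padded with empty circulations. Thus, for every size, $\{\rho\}$ has a $\Gamma$-cover if and only if the required path exists. By Theorem 3.2 and Remark 3.3, the set $N\cup\{\rho\}$ lies outside $\mathcal B_2$ if the path exists, and in $\mathcal B_\infty$ otherwise. ∎

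## 5. Integral objectives with small optimum

In Theorem 4.2 the optimum grows with the depth. We now show that this is unavoidable, up to a logarithmic factor. We use the theorem of Chervet, Grappe and Robert [4] that the dual of a box-integer cone is box-integer.

**Lemma 5.1.** *Let $G\subseteq\mathbb R^E$ be a box-integer cone.*

*(a) Every $a\in G^*$ is a nonnegative combination of vectors in $G^*\cap\{0,\pm1\}^E$ whose nonzero entries agree in sign with those of $a$.*

*(b) If $b\le b'$ are real vectors and $G\cap[b,b']=\emptyset$, then there are disjoint sets $A^+,A^-\subseteq E$ with $\chi_{A^+}-\chi_{A^-}\in G^*$ and $b'(A^+)<b(A^-)$.*

*Proof.* For (a), scale $a$ into $[-1,1]^E$ and apply (R) to $G^*$. For (b), separation gives $a\in G^*$ with $\max\{a^\top x:x\in[b,b']\}<0$. This maximum is a linear function of $a$ on each closed orthant. It is therefore negative for one of the vectors supplied by (a). ∎

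**Theorem 5.2 (Depth and optimal value).** *If $K$ is box-integer and $c\in\mathbb Z^E$, then*
$$
s(P,c)\le\alpha-1+\lceil(\alpha+1)\ln|E|\rceil .
$$

*Proof.* We first show that
$$
\text{if $h$ points of $F$ have common support $I$, then }s(P,c)\le\alpha-1+h.\tag{7}
$$
Let $J\notin\mathcal B_\infty$, and take a binary violating family. The numbers $\alpha-c^\top z^i$ are nonnegative integers with sum less than $\alpha$. Hence at most $\alpha-1$ members are not optimal. Keep these, discard the optimal members, and add the $h$ given points. The sum of the numbers $\alpha-c^\top z^i$ is unchanged, and the common support does not grow. So $J$ is violated by at most $\alpha-1+h$ points, proving (7).

Next, (6) has an integral optimum $u$. To obtain one, apply (R) in $K^*$ to $u'-c$ for any optimum $u'$, and translate back by $c$. Put $T=\operatorname{supp}(u)$ and $k=|T|$, so that $1\le k\le\alpha$. The face $G=\{x\in K:(u-c)^\top x=0\}$ is box-integer. By complementary slackness,
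$$
F=G\cap[\chi_T,\mathbf1],
$$
and in particular $T\subseteq I$.

Let $b'=\mathbf1-\frac1{k+1}\chi_{E\setminus I}$. We claim that
$$
G\cap[\chi_T,b']\ne\emptyset.\tag{8}
$$
Otherwise Lemma 5.1(b) gives $\chi_{A^+}-\chi_{A^-}\in G^*$ with $b'(A^+)<n$, where $n=|A^-\cap T|\le k$. By averaging optimal points, choose $\bar x\in F$ with $\bar x_e<1$ for all $e\notin I$. Then $\bar x(A^+)\ge\bar x(A^-)\ge n$. If $A^+\subseteq I$, we get $b'(A^+)=|A^+|\ge n$. If not, then $|A^+|>\bar x(A^+)\ge n$, and
$$
b'(A^+)\ge(n+1)\frac{k}{k+1}\ge n .
$$
Both cases are contradictory, so (8) holds.

We finish with the standard logarithmic rounding of a fractional cover (compare [10]). Write a point of (8) as the mean of a random binary vertex of $F$. Each $e\notin I$ lies in its support with probability at most $k/(k+1)$. Take $h=\lceil(\alpha+1)\ln|E|\rceil$ independent samples. The expected number of elements outside $I$ that lie in all their supports is less than $|E|\exp(-h/(k+1))\le1$. Some $h$ optimal points therefore have common support $I$, and (7) applies. ∎

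For $\alpha=1$ the logarithm disappears, and the level-two collapse holds without the IDP. The passage to a minimal point in the next proof is modelled on the reduction of ideal clutters with covering number two to cuboids [1].

**Theorem 5.3 (Collapse at optimum one).** *If $K$ is box-integer, $c\in\mathbb Z^E$ and $\alpha=1$, then $\mathcal B_2=\mathcal B_\infty$.*

*Proof.* Keep the preceding notation, so that $T=\{t\}$. By (7), it suffices to find two points of $F$ with common support $I$.

Apply (R) to twice a point of (8). This gives an integer point $w\in G$ with $w_t=2$ and $w_e\le1$ for all $e\notin I$. Choose such a $w$ with $\mathbf1^\top w$ minimum. Let $S=\operatorname{supp}(w)\setminus\{t\}$, and let $H$ be the smallest face of $G$ containing $w$. Since $w$ is in the relative interior of $H$, every $a\in H^*$ with $a^\top w=0$ vanishes on $H$. In particular, points of $H$ are supported in $S\cup\{t\}$.

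Fix $e\in S$. By minimality and box-integrality, $G\cap[2\chi_t,w-\chi_e]$ is empty. Lemma 5.1(b) gives $\chi_{A^+}-\chi_{A^-}\in G^*$ with $(w-\chi_e)(A^+)<2\chi_t(A^-)$. Thus $t\in A^-$ and
$$
2\le w(A^-)\le w(A^+)\le1+\chi_e(A^+).
$$
Hence $e\in A^+$ and $w(A^+)=w(A^-)=2$. With $B_e=A^+\cap S$, we obtain
$$
e\in B_e\qquad\text{and}\qquad x(B_e)=x_t\quad\text{for all }x\in H.\tag{9}
$$
Since this holds for every $e\in S$, every $x\in H$ with $x_t=1$ belongs to $F$.

Applying (R) to $w/2\in H$ gives an integer point $r\in H$ with $r_t=1$. We claim that $w-r\in H$, that is, $a^\top(w-r)\ge0$ for all $a\in H^*$.

Set the entries of $a$ outside $S\cup\{t\}$ to zero. Then subtract multiples of the vectors $\chi_{B_e}-\chi_t$ until $a\le0$ on $S$. By (9), the values of $a$ on $H$ are unchanged. By Lemma 5.1(a), it now suffices to treat $a=\beta\chi_t-\chi_Y$ with $Y\subseteq S$ and $\beta\in\{0,\pm1\}$. If $a^\top w=0$, then $a$ vanishes on $H$, so $a^\top(w-r)=0$. Otherwise $2\beta-w(Y)>0$, so $\beta=1$ and $w(Y)\le1$. In this case
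$$
a^\top(w-r)=1-w(Y)+r(Y)\ge0 .
$$
This proves the claim.

Thus $r$ and $w-r$ are binary points of $F$. Their sum is at most $1$ outside $I$, so their common support is $I$. ∎

## 6. Combinatorial applications

For natural choices of $D$ and $\Gamma$, the level at which a set leaves the hierarchy is a familiar graph parameter. Throughout this section, $G$ is a simple graph with at least one edge.

### 6.1. Graph colouring

Let $D$ have a single vertex and one loop for each vertex of $G$, and let $\Gamma$ list the edges of $G$. The conflict-free binary circulations are then the stable sets of $G$. Theorem 3.2 gives the following.

**Corollary 6.1.** *There is a box-integer cone on $|V(G)|+12|E(G)|$ coordinates, with a binary objective and a set $N$, such that for all $J\subseteq V(G)$ and $\ell\ge2$, the set $N\cup J$ belongs to $\mathcal B_\ell$ if and only if $G[J]$ is not $\ell$-colourable.*

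### 6.2. Oriented cycle double covers

Let $D=(V(G),A)$ have two opposite arcs for each edge of $G$, and let $\Gamma$ list these opposite pairs. A $\Gamma$-cover of $A$ of size $\ell$ consists of $\ell$ possibly empty even subgraphs with Eulerian orientations. Together they traverse every edge exactly once in each direction. This is an *oriented $\ell$-cycle double cover* of $G$.

**Corollary 6.2.** *There is a box-integer cone on $14|E(G)|$ coordinates, with a binary objective and a set $J_G$, such that for every $\ell\ge2$, we have $J_G\notin\mathcal B_\ell$ if and only if $G$ has an oriented $\ell$-cycle double cover.*

For $\ell\in\{3,4\}$, such a cover exists exactly when $G$ has a nowhere-zero $\ell$-flow (see [11]). Thus $J_G\in\mathcal B_2\setminus\mathcal B_3$ for $G=K_{3,3}$, and $J_G\in\mathcal B_3\setminus\mathcal B_4$ for $G=K_4$. In this language, the conjecture of Archdeacon [2] and Jaeger [8] says that $J_G\notin\mathcal B_5$ for every bridgeless graph $G$.

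## 7. Concluding remarks

Neither hypothesis of the collapse theorem bounds the stabilization depth by a constant on its own. For box-integer cones, gluing copies of one four-dimensional cone to a circulation cone already produces every hierarchy on an interval, from level two on. What box-integrality provides is a bound in terms of the optimum: for integral objectives, the depth is $O(\alpha\log|E|)$ and can exceed $\alpha/7$.

We do not know whether the logarithm can be removed for $\alpha\ge2$. The best constant in the linear dependence on $|E|$, which lies between $1/14$ and $1$, is also undetermined. Finally, it would be interesting to know whether *simplicial* box-integer cones always stabilize at level two. The decomposition theorem of [5] is a natural starting point.
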